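\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scvx}{\texttt{SCvx}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\zb}{\bar z}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\title{Successive Convexification:\\
Superlinear Convergence from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the superlinear convergence
theorem of Mao, Szmuk, Xu, and A\c{c}\i kme\c{s}e for the successive
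convexification algorithm \scvx. The proof consists of one lower bound on the
convex model, evaluated at two points. At the trial point the bound gives the
rate, and at the current iterate it shows that the step is accepted.
Convergence of the whole sequence and inactivity of the trust region, which
previously needed separate arguments, follow at once. The data need only be
continuously differentiable, and the solution need only be a limit point of the
iterates. We also include a brief proof that all limit points are stationary,
and a two-variable example showing that the Kurdyka--{\L}ojasiewicz (KL)
property does not guarantee a single limit point.
\end{abstract}

\section{Introduction}

The \scvx{} algorithm \cite{MSA,MSXA} solves a non-convex optimal control
problem through a sequence of convex subproblems. Each subproblem linearizes
the dynamics and constraints, penalizes their violation, and limits the step by
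a trust region. The main theorem of Mao, Szmuk, Xu, and A\c{c}\i kme\c{s}e
\cite[Theorem~4.7]{MSXA} states that this first-order method converges
superlinearly to a nondegenerate solution at which enough constraints are
binding, a situation suggested by bang-bang control.

The theorem is true, but its existing proof is spread over three papers. Luo,
Elango, and A\c{c}\i kme\c{s}e \cite{LEA} observed that \cite{MSXA} controls
the trust region near the solution with a lemma that holds only near
non-stationary points. For a repair they refer to Zhang's analysis of
successive linear programming \cite{Zhang}. They also noted that the argument
needs the whole sequence to converge, and they proved this separately. The same
misapplied lemma invalidates the proof of convergence under the KL property
\cite[Theorem~3.21]{MSXA}, and that claim is left unresolved in \cite{LEA}.

This paper makes two contributions. First, it proves the superlinear
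convergence theorem, including both repairs, from one elementary inequality.
Let $J$ be the penalized cost, $L_z$ its convex model at $z$, and $\zb$ the
solution. The inequality is
\[
 L_z(y)\ \ge\ J(\zb)+\gamma\|y-\zb\|-o(\|z-\zb\|)
 \qquad\text{for all } y\in\real^n .
\]
The whole argument needs only the mean value theorem and the equivalence of
norms on $\real^n$. Second, the paper shows by example that the claim under the
KL property is false.

Section~\ref{sec:scvx} states the problem and the algorithm and compares our
proof with earlier ones. Section~\ref{sec:global} treats global convergence.
Section~\ref{sec:rate} proves the main theorem and does not depend on
Section~\ref{sec:global} for that proof. Section~\ref{sec:conclusion}
concludes.

\section{Successive Convexification}\label{sec:scvx}

\subsection{Problem Formulation}

Consider a discrete-time optimal control problem with $N$ states in
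$\real^{n_x}$ and $N-1$ controls in $\real^{n_u}$. Stacking them into a vector
$z\in\real^n$, where $n=n_xN+n_u(N-1)$, gives a problem of the following form.

\begin{problem}[\textbf{Non-Convex Problem}]\label{prob:nlp}
Minimize $g_0(z)$ subject to $g_i(z)=0$ for $i\in\cE$ and $g_i(z)\le0$ for
$i\in\cI$.
\end{problem}

The index sets are finite, and every $g_i$ is continuously differentiable on
$\real^n$. The equations include the dynamics, and the inequalities include
both the convex and the non-convex constraints. We fix any norm $\|\cdot\|$ on
$\real^n$.

Given weights $\lambda_i\ge0$, let $P_i(t)=\lambda_i|t|$ for $i\in\cE$ and
$P_i(t)=\lambda_i\max(0,t)$ for $i\in\cI$. Write
$g_i^z(y)=g_i(z)+\nabla g_i(z)^T(y-z)$ for the linearization of $g_i$ at $z$.
The penalized cost and its model at $z$ are
\[
 J(y)=g_0(y)+\sum_{i\in\cE\cup\cI}P_i\big(g_i(y)\big),\qquad
 L_z(y)=g_0^z(y)+\sum_{i\in\cE\cup\cI}P_i\big(g_i^z(y)\big).
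\]
Thus $L_z$ is convex and $L_z(z)=J(z)$. For any fixed $\zb$, the mean value
theorem and the continuity of the gradients give
\begin{equation}\label{eq:mvt}
 g_i(y)-g_i^z(y)=o(\|y-z\|)\qquad\text{as } y,z\to\zb .
\end{equation}
Since each $P_i$ is Lipschitz, it follows that
\begin{equation}\label{eq:error}
 J(y)-L_z(y)=o(\|y-z\|)\qquad\text{as } y,z\to\zb .
\end{equation}

\subsection{The \scvx{} Algorithm}

We state the algorithm with the subproblem analyzed in
\cite[Problem~3.3]{MSXA}. Remark~\ref{rem:exact} extends the main theorem to
the subproblem used in implementations.

\begin{algo}[\textbf{Successive Convexification}]\label{alg}
Choose $z^1\in\real^n$, radii $r^1,r_l>0$, factors $\alpha,\beta>1$, and
thresholds $0<\rho_0<\rho_1<\rho_2<1$. Iteration $k$ starts with $z=z^k$ and
$r=r^k$.
\begin{enumerate}
\item Let $y$ be any minimizer of $L_z$ subject to $\|y-z\|\le r$, and put
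 $\Delta L=J(z)-L_z(y)\ge0$. If $\Delta L=0$, stop.
\item Put $\rho=(J(z)-J(y))/\Delta L$. If $\rho<\rho_0$, reject $y$, replace
 $r$ by $r/\alpha$, and return to step~1.
\item Accept $z^{k+1}=y$ and set $r^{k+1}=\max\{r_l,r'\}$. Here $r'$ is
 $r/\alpha$, $r$, or $\beta r$ according as $\rho<\rho_1$,
 $\rho_1\le\rho<\rho_2$, or $\rho\ge\rho_2$.
\end{enumerate}
\end{algo}

The listing in \cite{MSXA} stops on the actual reduction, while its analysis
uses $\Delta L=0$. We follow the analysis. Every infinite run of that listing
is also a run of Algorithm~\ref{alg}, so our statements about infinite
sequences cover both.

Two properties of the algorithm will be used. Each iteration starts with a
radius of at least $r_{\min}:=\min\{r^1,r_l\}>0$, and
\begin{equation}\label{eq:ratio}
 1-\rho=\frac{J(y)-L_z(y)}{\Delta L}.
\end{equation}

\subsection{Comparison with Earlier Proofs}

The existing proof of the main theorem has five stages.
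\begin{enumerate}
\item[(i)] Linear growth of $J$ at $\zb$ is proved by contradiction, using a
 convergent subsequence of directions \cite[Lemmas~4.4 and~4.5]{MSXA}.
\item[(ii)] This growth is transferred to $L_{\zb}$, first locally and then
 globally by convexity \cite[Lemma~4.6]{MSXA}.
\item[(iii)] Steps near $\zb$ are shown to be short, and an induction using the
 monotonicity of $J(z^k)$ and a compact level set gives $z^k\to\zb$
 \cite[Theorems~3 and~4]{LEA}.
\item[(iv)] The ratio test is analyzed to show that the trust region becomes
 inactive. For this, \cite{LEA} refers to \cite[Theorem~2.1]{Zhang}. (Our
 account of \cite{Zhang} follows \cite{LEA}.)
\item[(v)] The rate is obtained by comparing $L_{z^k}$ with $L_{\zb}$
 \cite[Theorem~4.7]{MSXA}.
\end{enumerate}
We instead bound the model at the \emph{current iterate}, by a direct
computation that replaces (i) and (ii). The error term in this bound does not
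depend on the trial point. We therefore need not know in advance that the step
is short, that the sequence converges, or that the trust region is inactive.
Stage (iii) disappears, and (iv) and (v) become two substitutions.

The ingredients are classical. Fast convergence of linearization methods at a
strongly unique, or sharp, minimizer goes back to Cromme \cite{Cromme},
Jittorntrum and Osborne \cite{JO}, and Womersley \cite{Womersley}; see also
\cite{BF}. Subtracting the multiplier terms from the penalty is standard in
exact penalty theory \cite{HM} and occurs in stage (i). Comparing the trial
point with $\zb$ occurs in stage (v). It also underlies the short analyses of
the prox-linear method in \cite{DR,CDDD}, which assume sharpness and a
quadratic bound on the model error and have no ratio test. Another known route
identifies the step with a Newton step for the active constraints
\cite{KW,Kiessling}. In \cite[Lemma~4]{KW} this is done by constructing a
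primal-dual solution of the subproblem from a nonsingular linear system. Our
proof needs neither that system nor the optimality conditions of the
subproblem.

\section{Global Convergence}\label{sec:global}

As in \cite{MSXA}, \emph{weak convergence} means that all limit points are
stationary, and \emph{strong convergence} means that the whole sequence
converges.

\subsection{Weak Convergence}

Call $\zb$ \emph{stationary} if it minimizes $L_{\zb}$ over $\real^n$. In that
case \eqref{eq:error} gives
$\liminf_{t\downarrow0}(J(\zb+ts)-J(\zb))/t\ge0$ for every $s$. Hence
$0\in\partial J(\zb)$ in the sense of Clarke, which is the notion of
stationarity in \cite{MSXA}, as corrected in \cite{LEA}. What follows is a
condensed form of the standard trust-region argument
\cite{ZKL,Fletcher,MSXA}.

\begin{lemma}[\textbf{Uniform Decrease}]\label{lem:decrease}
If $\zb$ is not stationary, there are a neighborhood $U$ of $\zb$ and a number
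$\theta>0$ with the following property. Whenever $z^k\in U$, iteration $k$
accepts a step and $J(z^{k+1})\le J(z^k)-\theta$.
\end{lemma}

\begin{proof}
Choose $s\ne0$ with $L_{\zb}(\zb+s)<J(\zb)$. By continuity there is $\kappa>0$
such that $L_z(z+s)\le J(z)-\kappa\|s\|$ for all $z$ near $\zb$. For
$r\le\|s\|$, the point $z+rs/\|s\|$ lies in the trust region, so convexity of
$L_z$ gives $\Delta L\ge\kappa r$. By \eqref{eq:error} and \eqref{eq:ratio},
there are then a neighborhood $U$ and a radius $\bar r\in(0,\|s\|]$ such that
every trial with $z\in U$ and $r\le\bar r$ is accepted. An iteration started in
$U$ therefore accepts a step with radius at least
$r_*=\min\{r_{\min},\bar r/\alpha\}$. Since $\Delta L$ is nondecreasing in $r$,
we may take $\theta=\rho_0\kappa r_*$.
\end{proof}

\begin{theorem}[\textbf{Global Weak Convergence}]\label{thm:weak}
Algorithm~\ref{alg} either stops at a stationary point or generates an infinite
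sequence whose limit points are all stationary. In the second case, limit
points exist if $\{z:J(z)\le J(z^1)\}$ is bounded. Every feasible stationary
point is a Karush--Kuhn--Tucker (KKT) point of Problem~\ref{prob:nlp}.
\end{theorem}

\begin{proof}
The algorithm stops at a stationary iterate, and by Lemma~\ref{lem:decrease} it
accepts a step at any other. The values $J(z^k)$ decrease, so the iterates stay
in the given level set, and $J(z^k)\ge J(\zb)$ for any limit point $\zb$. If
$\zb$ were not stationary, Lemma~\ref{lem:decrease} would give infinitely many
decreases of at least $\theta$, which is impossible.

Now let $\zb$ be feasible and stationary. The penalty terms of $L_{\zb}$ vanish
on the polyhedron defined by the linearized constraints, and this polyhedron
contains $\zb$. So $\zb$ minimizes the affine function $g_0^{\zb}$ over it. The
optimality conditions of this linear program are the KKT conditions of
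Problem~\ref{prob:nlp}.
\end{proof}

This recovers \cite[Theorem~3.14]{MSXA} without a constraint qualification.
There, boundedness is taken from the compactness of the state and control sets.
Once those constraints are moved into the penalty it has to be assumed, as
noted in \cite{LEA}.

\subsection{Strong Convergence}

Theorem~3.21 of \cite{MSXA} asserts strong convergence under three hypotheses:
the linear independence constraint qualification (LICQ), Lipschitz gradients,
and the KL property of $J$. Consider the one-step control problem
\begin{equation}\label{eq:example}
 \min_{x,u}\ -x\qquad\text{subject to}\qquad x+x^2u^2=0,\quad -1\le u\le1,
\end{equation}
with all weights equal to $2$ and the Euclidean norm.

\begin{proposition}[\textbf{Two Limit Points}]\label{prop:example}
Apply Algorithm~\ref{alg} to \eqref{eq:example} with $r^1=3$ and $z^1=(x^1,1)$,
where $x^1>0$ is sufficiently small. Then every subproblem has a unique
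solution, every step is accepted, and the iterates have the two limit points
$(0,1)$ and $(0,-1)$.
\end{proposition}

\begin{proof}
Let $z=(x,u)$ with $0<x\le1/10$ and $u=\pm1$. At $y=(x',u')$ the linearized
equality constraint has the value $t=(1+2x)x'-x^2(3-2uu')$. In the coordinates
$(t,u')$,
\[
 L_z(y)=\Big[2|t|-\frac{t}{1+2x}\Big]
 +\Big[2\max(0,|u'|-1)+\frac{2x^2uu'}{1+2x}\Big]-\frac{3x^2}{1+2x}.
\]
The brackets have the unique minimizers $t=0$ and $u'=-u$. Hence $L_z$ has the
unique minimizer
\[
 y=(x',-u),\qquad x'=\frac{5x^2}{1+2x}\in(0,x/2],
\]
and $\|y-z\|<3$. For this step,
\[
 \rho=\frac{x+2x^2-x'-2(x')^2}{x+2x^2+x'}\longrightarrow1
 \qquad\text{as } x\downarrow0 .
\]
Choose $x^1\le1/10$ so that $\rho\ge\rho_1$ for all $x\in(0,x^1]$. By induction
every step is accepted, the radius never decreases, $x^k\downarrow0$, and
$u^{k+1}=-u^k$.
\end{proof}

The example meets all three hypotheses. At the limit points the active
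gradients are $(1,0)$ and $(0,\pm1)$, so LICQ holds. The function $J$ is
continuous and semialgebraic, and every such function has the KL property (see
\cite{ABS}). The gradients are Lipschitz on bounded sets. To make them globally
Lipschitz, multiply $x^2u^2$ by a nonnegative, compactly supported,
semialgebraic $C^2$ function equal to $1$ near $[0,1/10]\times[-1,1]$. This
does not change the run. With or without this factor,
$J(x,u)\ge|x|+2\max(0,|u|-1)$, so the level sets are also compact. Thus
\cite[Theorem~3.21]{MSXA} is false as stated.

\section{Superlinear Convergence Rate}\label{sec:rate}

Let $\zb$ be feasible for Problem~\ref{prob:nlp}, and let
$\cA=\{i\in\cE\cup\cI:g_i(\zb)=0\}$ be its active set.

\begin{assumption}[\textbf{Strict Complementarity and Exact Weights}]
\label{as:kkt}
There are multipliers $\mu_i$ such that
\[
 \nabla g_0(\zb)+\sum_{i\in\cA}\mu_i\nabla g_i(\zb)=0,
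\]
with $\mu_i>0$ for $i\in\cA\cap\cI$ and $\lambda_i>|\mu_i|$ for $i\in\cA$.
\end{assumption}

\begin{assumption}[\textbf{Binding}]\label{as:span}
The gradients $\nabla g_i(\zb)$, $i\in\cA$, span $\real^n$.
\end{assumption}

Both hold in the setting of \cite[Theorem~4.7]{MSXA}. The KKT conditions with
strict complementarity are Assumption~4.1 of that paper. The condition
$\lambda_i>|\mu_i|$ is its requirement that the weights be sufficiently large,
stated in its Theorem~3.9 and used in its Lemma~4.5. Its binding assumption
adds at least $n_u(N-1)$ active inequalities to $n_xN$ equations. By LICQ their
gradients are independent, so they span $\real^n$.

Throughout this section $e=\|z-\zb\|$. The symbol $o(e)$ denotes a quantity
bounded in absolute value by $e\,\omega(e)$, where $\omega(e)\to0$ as $e\to0$
and the function $\omega$ depends only on the problem and on $\zb$.

\begin{lemma}[\textbf{Model Lower Bound}]\label{lem:key}
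Under Assumptions~\ref{as:kkt} and~\ref{as:span} there is $\gamma>0$ such that,
for all $z$ near $\zb$,
\begin{equation}\label{eq:key}
 L_z(y)\ \ge\ J(\zb)+\gamma\|y-\zb\|-o(e)\qquad\text{for all } y\in\real^n .
\end{equation}
\end{lemma}

\begin{proof}
For $i\in\cA$, the multiplier $\mu_i$ lies strictly between the two slopes of
$P_i$. Hence there is $c>0$ such that
\begin{equation}\label{eq:slopes}
 P_i(t)\ge\mu_it+c|t|\qquad\text{for all } t\in\real,\ i\in\cA .
\end{equation}
Put $s=y-\zb$. Since $g_i^z$ is affine, \eqref{eq:mvt} gives
\[
 g_i^z(y)=g_i^z(\zb)+\nabla g_i(z)^Ts=g_i(\zb)+\nabla g_i(z)^Ts+o(e),
\]
with a remainder that does not depend on $y$. Here $g_0(\zb)=J(\zb)$, and
$g_i(\zb)=0$ for $i\in\cA$. Drop the inactive penalty terms from $L_z(y)$,
which are nonnegative, and apply \eqref{eq:slopes} to the active ones:
\[
 L_z(y)\ \ge\ J(\zb)
 +\Big(\nabla g_0(z)+\sum_{i\in\cA}\mu_i\nabla g_i(z)\Big)^{T}s
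 +c\sum_{i\in\cA}\big|\nabla g_i(z)^Ts\big|-o(e).
\]
At $z=\zb$, the vector in parentheses is zero by Assumption~\ref{as:kkt}, and
the last sum is a norm of $s$ by Assumption~\ref{as:span}. So at $z=\zb$ the
two terms containing $s$ add up to at least $2\gamma\|s\|$, for some
$\gamma>0$. The gradients are continuous, so moving from $\zb$ to a nearby $z$
changes this total by at most $\gamma\|s\|$.
\end{proof}

\begin{theorem}[\textbf{Superlinear Convergence}]\label{thm:main}
Let $\{z^k\}$ be an infinite sequence generated by Algorithm~\ref{alg}, and let
$\zb$ be a feasible limit point satisfying Assumptions~\ref{as:kkt}
and~\ref{as:span}. Then the whole sequence converges to $\zb$, and
\[
 \|z^{k+1}-\zb\|=o(\|z^k-\zb\|).
\]
For all large $k$, the first trial step is accepted and the trust region is
inactive.
\end{theorem}

\begin{proof}
No iterate equals $\zb$, since \eqref{eq:key} with $e=0$ would give
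$\Delta L=0$ and stop the algorithm. Let $z$ be an iterate near $\zb$, with
$0<e\le r_{\min}$, and let $y$ be its first trial point. The trust region
contains $\zb$, so \eqref{eq:error} gives
\begin{equation}\label{eq:upper}
 L_z(y)\le L_z(\zb)=J(\zb)+o(e).
\end{equation}
Combine this with \eqref{eq:key}, evaluated first at $y$ and then at $z$:
\begin{align}
 \|y-\zb\|&=o(e),\label{eq:contract}\\
 \Delta L=L_z(z)-L_z(y)&\ge\gamma e-o(e).\label{eq:predicted}
\end{align}
By \eqref{eq:contract} we have $\|y-z\|\le2e$ for small $e$, so
$J(y)-L_z(y)=o(e)$ by \eqref{eq:error}. Now \eqref{eq:ratio} and
\eqref{eq:predicted} show that $\rho\to1$ as $e\to0$.

Hence there is $\delta>0$ such that, whenever $0<e\le\delta$, the first trial
point is accepted and satisfies $\|y-\zb\|\le e/2$. Since $\zb$ is a limit
point, some iterate lies within $\delta$ of it. From then on every iteration
accepts its first trial and at least halves the distance to $\zb$. Thus
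$z^k\to\zb$, and \eqref{eq:contract} is the claimed rate. The steps tend to
zero while the radii are at least $r_{\min}$, so the trust region is eventually
inactive.
\end{proof}

If the gradients are Lipschitz near $\zb$, every $o(e)$ above is $O(e^2)$, and
the convergence is quadratic. Taking $y=z$ in \eqref{eq:key} also shows that
$\zb$ is a strict local minimizer of $J$, and hence of Problem~\ref{prob:nlp}.

\begin{remark}[\textbf{Convex Data Kept Exact}]\label{rem:exact}
The subproblem used in implementations \cite[Problem~2.2]{MSXA} differs from
ours in three ways. The cost $g_0$ is convex and is not linearized. The convex
inequalities and affine equations are imposed exactly. The trust region bounds
only the change in the control. Theorem~\ref{thm:main} holds for this version
too.

To see this, let $Z$ be the set defined by the constraints that are imposed
exactly. It contains $\zb$, the iterates, and the trial points. Give these
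constraints any weights that satisfy Assumption~\ref{as:kkt}. For $y\in Z$
their penalty terms vanish in $J(y)$. They also vanish in $L_z(y)$, because a
convex function lies above its linearization and an affine function equals it.
On $Z$ the implemented objective is therefore $M_z=L_z+g_0-g_0^z$. It satisfies
$M_z(z)=J(z)$, it satisfies \eqref{eq:error} by \eqref{eq:mvt}, and it
satisfies \eqref{eq:key} because $M_z\ge L_z$. Finally, $\zb$ is feasible for
the first subproblem of an iteration when $e$ is small. The proof of
Theorem~\ref{thm:main} uses no other property of the subproblem.
\end{remark}

\begin{remark}[\textbf{The Strict Inequalities Are Needed}]
In Proposition~\ref{prop:example}, both limit points satisfy all our hypotheses
except that the active bound on $u$ has multiplier zero. So strict
complementarity cannot be dropped.

The condition $\lambda_i>|\mu_i|$ is not repeated in the statement of
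\cite[Theorem~4.7]{MSXA}, but it cannot be dropped either. Take an integer
$p\ge2/\rho_0$, and minimize $-z+z^p$ subject to $z=0$, with $\lambda=\mu=1$
and $z^1=1/2$. For $0<z\le1/2$, the model has slope $pz^{p-1}>0$ to the right
of $0$ and slope $pz^{p-1}-2<0$ to the left. Every trial point therefore lies
in $[0,z)$, and
\[
 \rho=\frac{z^p-y^p}{pz^{p-1}(z-y)}\le\frac{z}{p(z-y)}.
\]
Acceptance forces $y\ge z/2$. The iterates decrease to $0$ by
Theorem~\ref{thm:weak}, but not superlinearly.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The local behavior of \scvx{} follows from the lower bound \eqref{eq:key} and
the fact that the solution lies in the trust region of every nearby iterate.
Together they give acceptance of the step, convergence of the whole sequence,
and the superlinear rate. Without the assumptions of Section~\ref{sec:rate},
limit points are still stationary, but there may be more than one, even for
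polynomial data satisfying LICQ.

\begin{thebibliography}{99}

\bibitem{ABS}
{\sc H.~Attouch, J.~Bolte, and B.~F. Svaiter}, {\em Convergence of descent
methods for semi-algebraic and tame problems: proximal algorithms,
forward--backward splitting, and regularized Gauss--Seidel methods},
Math. Program., 137 (2013), pp.~91--129.

\bibitem{BF}
{\sc J.~V. Burke and M.~C. Ferris}, {\em A Gauss--Newton method for convex
composite optimization}, Math. Program., 71 (1995), pp.~179--194.

\bibitem{CDDD}
{\sc V.~Charisopoulos, D.~Davis, M.~D\'iaz, and D.~Drusvyatskiy},
{\em Composite optimization for robust blind deconvolution},
arXiv:1901.01624, 2019.

\bibitem{Cromme}
{\sc L.~Cromme}, {\em Strong uniqueness: a far-reaching criterion for the
convergence analysis of iterative procedures}, Numer. Math., 29 (1978),
pp.~179--193.

\bibitem{DR}
{\sc J.~C. Duchi and F.~Ruan}, {\em Solving (most) of a set of quadratic
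equalities: composite optimization for robust phase retrieval},
arXiv:1705.02356, 2017.

\bibitem{Fletcher}
{\sc R.~Fletcher}, {\em Practical Methods of Optimization}, 2nd ed., Wiley,
1987.

\bibitem{HM}
{\sc S.-P. Han and O.~L. Mangasarian}, {\em Exact penalty functions in
nonlinear programming}, Math. Program., 17 (1979), pp.~251--269.

\bibitem{JO}
{\sc K.~Jittorntrum and M.~R. Osborne}, {\em Strong uniqueness and second order
convergence in nonlinear discrete approximation}, Numer. Math., 34 (1980),
pp.~439--455.

\bibitem{Kiessling}
{\sc D.~Kiessling, A.~Zanelli, A.~Nurkanovi\'c, J.~Gillis, M.~Diehl,
M.~Zeilinger, G.~Pipeleers, and J.~Swevers}, {\em A feasible sequential linear
programming algorithm with application to time-optimal path planning problems},
arXiv:2205.00754, 2022.

\bibitem{KW}
{\sc T.~Kim and S.~J. Wright}, {\em An S$\ell_1$LP-active set approach for
feasibility restoration in power systems}, arXiv:1405.0322, 2014.

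\bibitem{LEA}
{\sc D.~Luo, P.~Elango, and B.~A\c{c}\i kme\c{s}e}, {\em Remarks on
``Successive convexification: a superlinearly convergent algorithm for
non-convex optimal control problems''}, arXiv:2403.00733, 2024.

\bibitem{MSA}
{\sc Y.~Mao, M.~Szmuk, and B.~A\c{c}\i kme\c{s}e}, {\em Successive
convexification of non-convex optimal control problems and its convergence
properties}, in Proc. 55th IEEE Conference on Decision and Control, 2016,
pp.~3636--3641.

\bibitem{MSXA}
{\sc Y.~Mao, M.~Szmuk, X.~Xu, and B.~A\c{c}\i kme\c{s}e}, {\em Successive
convexification: a superlinearly convergent algorithm for non-convex optimal
control problems}, arXiv:1804.06539, 2018. Numbering refers to version~2.

\bibitem{Womersley}
{\sc R.~S. Womersley}, {\em Local properties of algorithms for minimizing
nonsmooth composite functions}, Math. Program., 32 (1985), pp.~69--89.

\bibitem{Zhang}
{\sc J.~Zhang}, {\em Superlinear convergence of a trust region-type successive
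linear programming method}, J. Optim. Theory Appl., 61 (1989), pp.~295--310.

\bibitem{ZKL}
{\sc J.~Zhang, N.-H. Kim, and L.~Lasdon}, {\em An improved successive linear
programming algorithm}, Management Sci., 31 (1985), pp.~1312--1331.

\end{thebibliography}
\end{document}
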